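# Exact Convex Relaxation for Optimal Power Flow in Tree Networks with Loss-Proportional Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal power flow in a tree network is known to have an exact second-order-cone relaxation once its voltage upper bounds are tightened, provided that reverse power flow is small along entire paths to the substation. We allow every linear operating limit to be tightened, by a margin that is linear in the line losses. For balanced networks with positive resistances and reactances, no shunts, and a cost that increases strictly with the loss, the relaxation of the tightened problem is exact if one linear program per line is feasible. This test can be run in advance and contains the known theorem. When some injections can be adjusted without raising the rest of the cost, local conditions suffice, and the test covers instances on which the earlier relaxation is inexact.

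## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest operating point of a network that obeys the power flow equations and the operating limits. It is NP-hard even on trees [7]. In the DistFlow model [3], the network contributes one non-convex equation per line, and replacing these equations by inequalities gives a second-order-cone relaxation (SOCR) [4], [5].

The classical conditions for the exactness of SOCR are surveyed in [6]. One family removes the lower bounds on power injections [5]. Another fixes the voltage magnitudes and bounds the angles [8]. Gan, Topcu, Li and Low [1] keep the injection bounds and impose the voltage upper bounds on the lossless voltages. They prove exactness if reverse power flow is small along every path to the substation. Their condition was weakened to a matrix-product condition, called C1, in [2]. Later work treats reverse flow that is only real or only reactive [9], and line shunts and current limits [10], [11]. Most recently, Dai [12] has combined the arguments of [2] and [5] region by region, with controllable injections at the interfaces.

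Two restrictions remain. The arguments in [1], [2], [10], [11] repair an inexact solution by changing only the injection of the substation, so their conditions accumulate along the feeder. The certificate in [12] is local, but it is evaluated at a stationary point of OPF and assumes that the repair is compatible with the operating limits. That assumption can fail when a device is at its lower bound.

This paper removes both restrictions by changing the modification. We consider balanced trees without shunts, with positive resistances and reactances, and with a cost that increases strictly with the loss. There are three contributions.

First, we give a linear programming test, and from its solution we compute a margin for each linear limit. If the test succeeds, the relaxation of the tightened problem is exact, whichever limits bind (Theorem 1). The main theorems of [1] and [2] are special cases, with the same modified problem.

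Second, we give four explicit cases in which the test succeeds (Theorem 2). They use injections that can be adjusted without raising the rest of the cost, and these injections may have finite ranges. In one case, inverters that sit at leaves and adjust only reactive power suffice. In another, every injection can be reduced, and no condition on the flows is needed.

Third, we show that the margins in the latter case cannot be scaled down uniformly (Theorem 3). Under a sign condition, the margins can also be made to vanish at a prescribed operating point (Theorem 4).

As in [1], exactness refers to a conservative modification of OPF. Section II states the problem and gives an instance on which the relaxation of [1] fails. Section III presents the new modification and the main results. Section IV proves the main theorem and relates it to earlier work.

## II. THE OPTIMAL POWER FLOW PROBLEM

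### A. The Optimal Power Flow Problem

The network is a tree with buses $\mathcal N=\{0,\dots,N\}$ and lines $\mathcal L$, rooted at bus 0. Complex powers and impedances are written as vectors in $\mathbb R^2$. The relations $\succ,\succeq,\preceq$ and the positive part $(\cdot)^+$ are entrywise.

Bus $i$ has injection $s_i=(p_i,q_i)^T$ and squared voltage magnitude $v_i$. Line $k=\{i,j\}$ has impedance $z_k=(r_k,x_k)^T\succ0$ and squared current magnitude $\ell_k$. Bus $i$ sends the power $S_{ij}=(P_{ij},Q_{ij})^T$ into this line. With $w=(s,S,v,\ell)$, the DistFlow model is

$$s_i=\sum_{j:\{i,j\}\in\mathcal L}S_{ij},\tag{1}$$

$$S_{ij}+S_{ji}=z_k\ell_k,\tag{2}$$

$$v_i-v_j=z_k^T(S_{ij}-S_{ji}),\tag{3}$$

$$G_k(w):=v_i\ell_k-|S_{ij}|^2=0,\qquad v,\ell\succeq0,\tag{4}$$

for all buses $i$ and lines $k=\{i,j\}$. Let $\mathcal W$ be the linear space defined by (1)–(3). On $\mathcal W$ we have $|S_{ij}|^2-|S_{ji}|^2=\ell_k(v_i-v_j)$, so $G_k$ does not depend on which end is called $i$. The loss is

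$$L(w):=\sum_k r_k\ell_k=\sum_i p_i .$$

The operating limits are a finite system of linear inequalities $Hw\preceq h$ that includes $v_i\ge\underline v_i>0$ for every bus. It may contain bounds on injections, voltages, currents and flows. A fixed quantity is represented by two inequalities.

**OPF:**
$$\min\ f(L(w))+g(s)\quad\text{s.t. (1)–(4)},\quad Hw\preceq h .$$

Here $f$ is strictly increasing and $g$ is arbitrary. The value $g=+\infty$ may be used to encode further injection constraints. Optimal solutions are understood to have finite cost.

**Definition 1:** A coordinate $p_i$ or $q_i$ may be declared *reducible* if $g$ is nondecreasing in it. A reducible coordinate may also be declared *free* if $g$ does not depend on it. All other coordinates are *held*. The cone $\mathcal D$ consists of those $d=(\Delta s,\Delta S,\Delta v,\Delta\ell)\in\mathcal W$ that are zero in each held coordinate and nonpositive in each reducible coordinate that is not free.

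A move in $\mathcal D$ never increases $g$.

**Remark 1:** Reducible and free coordinates may have finite upper and lower bounds, which belong to $Hw\preceq h$. In [1], $p_0$ and $q_0$ are free and unbounded, and all other injections are held.

### B. The Second-Order-Cone Relaxation

SOCR is obtained from OPF by replacing (4) with the convex constraints

$$G_k(w)\ge0\ \ (k\in\mathcal L),\qquad v,\ell\succeq0.\tag{5}$$

**Definition 2:** A relaxation is *exact* if all its optimal solutions satisfy (4). They then solve the problem that was relaxed.

Let $v^{\rm lin}$ be the voltage vector determined by (1)–(3) from $v_0,s_1,\dots,s_N$ when $\ell=0$. The relaxation in [1], [2] is SOCR with $v\preceq\overline v$ replaced by $v^{\rm lin}\preceq\overline v$. We call it SOCR-lin.

### C. Modifying the Voltage Constraint is Not Always Enough

Take the path 0–1–2 and minimize the loss, with $s_0$ unconstrained and

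$$z_{01}=(0.05,\,0.01)^T,\quad z_{12}=(0.001,\,0.05)^T,\quad v_0=1,\quad 0.9\le v_1,v_2\le1.1,$$

$$s_1\in[0,1]\times[1,2],\qquad s_2=(-0.2,\,0)^T .$$

Every feasible point of OPF has $\ell_{12}=0.04/v_2<0.045$. Hence $Q_{10}=q_1-0.05\,\ell_{12}>0.997$, and the loss exceeds $0.05\cdot0.997^2/1.1>0.045$.

Now put $s_1=(0.22,1)^T$, $\ell_{01}=0$ and $\ell_{12}=20$. Then $S_{10}=0$, $(v_1,v_2)=(1,\,0.94958)$ and $(v_1^{\rm lin},v_2^{\rm lin})=(1.022,\,1.0216)$. This point is feasible for both SOCR and SOCR-lin, and its loss is $0.02$.

Both relaxations are therefore inexact, so no weakening of the conditions in [1], [2] can cover this instance. Bus 1 is controllable, but its reactive injection is at its lower bound, and the relaxation disposes of the surplus as fictitious loss.

## III. A MODIFIED OPF PROBLEM

### A. A Modified OPF Problem

Define the polyhedron

$$\Omega:=\{w\in\mathcal W:\ \ell\succeq0,\ Hw\preceq h\},$$

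which we assume to be nonempty. For $w,d\in\mathcal W$ and $k=\{i,j\}$, the derivative of $G_k$ at $w$ along $d$ is

$$\langle w,d\rangle_k:=v_i\,\Delta\ell_k+\ell_k\,\Delta v_i-2S_{ij}^T\Delta S_{ij}.$$

This form is bilinear and, like $G_k$, independent of the choice of end.

**Condition C:** For each line $m$ there is a direction $d^m\in\mathcal D$ such that

$$L(d^m)<0,\tag{6}$$

$$\Delta\ell^m_k\ge0\quad\text{for all }k\ne m,\tag{7}$$

$$\langle w,d^m\rangle_k\ge0\quad\text{for all }k\ne m\text{ and }w\in\Omega.\tag{8}$$

Thus $d^m$ lowers the loss without harming the cone constraint of any other line. It need not respect the operating limits.

**Remark 2:** Condition C amounts to one linear program of polynomial size per line. Write $\Omega=\{w:Fw\preceq b\}$ and $\langle w,d\rangle_k=w^TT_kd$. By duality, (8) holds for line $k$ if and only if some $y_k\succeq0$ satisfies $F^Ty_k=-T_kd^m$ and $b^Ty_k\le0$. By scaling, (6) may be written as $L(d^m)=-1$.

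Fix such directions. Let $D$ be the matrix with columns $d^m$, and let $M_{km}:=-\Delta\ell^m_k$. We use a standard fact about M-matrices [16].

**Lemma 1:** Let $M$ be a square matrix with nonpositive off-diagonal entries. If $\rho^TM\succ0$ for some $\rho\succ0$, then $M$ is invertible and $M^{-1}\succeq0$.

*Proof:* In Appendix A.

By (6) and (7), the lemma applies with $\rho=r$. Define

$$B:=(HD)^+M^{-1}\succeq0 .$$

We call the entries of $B\ell$ the *margins*. The modified problem is

**MOPF:**
$$\min\ f(L(w))+g(s)\quad\text{s.t. (1)–(4) and}$$
$$Hw+B\ell\preceq h.\tag{9}$$

### B. Comparison of MOPF and OPF

For $\ell\succeq0$, let $\tau:=M^{-1}\ell\succeq0$. Then

$$B\ell=\sum_m(Hd^m)^+\tau_m,\qquad \sum_m|L(d^m)|\,\tau_m=r^TM\tau=L(w).$$

Let $c$ be the entrywise maximum over $m$ of the vectors $(Hd^m)^+/|L(d^m)|$. It is known in advance, and $B\ell\preceq c\,L(w)$. The feasible sets therefore satisfy

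$$\{w\in\mathcal F_{\rm OPF}:\ Hw+c\,L(w)\preceq h\}\ \subseteq\ \mathcal F_{\rm MOPF}\ \subseteq\ \mathcal F_{\rm OPF}.$$

A limit has no margin if no $d^m$ moves towards it. In particular, bounds on held injections are unchanged. To keep a voltage bound unchanged, one adds $\Delta v_i=0$ to the linear programs. If a range is narrower than the margins it needs, MOPF is infeasible, so fixed loads should be declared held.

### C. Exact Relaxation for MOPF

**RMOPF:**
$$\min\ f(L(w))+g(s)\quad\text{s.t. (1)–(3), (5), (9).}$$

This problem has as many variables and constraints as SOCR. It is convex when $f$ and $g$ are convex.

**Theorem 1:** If Condition C holds, then RMOPF is exact.

The proof is in Section IV. The next theorem gives explicit cases. Its statements about margins refer to the directions constructed in its proof.

**Theorem 2:** Condition C holds in each of the following cases.

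**(c1) Short segments.** Let $0\in\mathcal A\subseteq\mathcal N$, and let $p_i,q_i$ be reducible for $i\in\mathcal A$. For each $i\notin\mathcal A$ with parent $j$, let $\overline S_i\succeq0$ satisfy $S_{ij}\preceq\overline S_i$ on $\Omega$, and put

$$A_i:=I-\frac{2}{\underline v_i}\,z_{ij}\overline S_i^T .$$

Assume that

$$A_{i_{t-1}}\cdots A_{i_1}z_{i_0i_1}\succ0\tag{10}$$

for every path $(i_0,\dots,i_t)$ directed towards bus 0 with $i_1,\dots,i_{t-1}\notin\mathcal A$.

In this case bounds on $v_0$, voltage lower bounds and injection upper bounds have no margin. The margins on the lower bounds of the $s_i$ add up to at most $\sum_kz_k\ell_k$.

**(c2) Nearby inverters.** Let $p_i$ be free for $i\in\mathcal A_P$, and let $q_i$ be free for $i\in\mathcal A_Q$. On $\Omega$, let $\ell_k\le\overline\ell_k$, and let $|P_{ij}|,|Q_{ij}|\le\sigma_k$ at both ends of line $k$. Give line $k$ the weight

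$$\omega_k:=\frac{2|z_k|(\sigma_k+\Lambda)}{\underline v},\qquad\text{where }\ \Lambda:=\sum_m|z_m|\overline\ell_m,\quad \underline v:=\min_i\underline v_i .$$

Suppose that every line is the first line of a path of weight at most $\gamma_P$ ending in $\mathcal A_P$, and of a path of weight at most $\gamma_Q$ ending in $\mathcal A_Q$. Assume that

$$2\gamma_P+\Big(1+\max_k\frac{x_k}{r_k}\Big)\gamma_Q<1.\tag{11}$$

In this case bounds on $v_0$ have no margin. If $\gamma:=\gamma_P+\gamma_Q<1/2$, the margins on the upper and lower bounds of the $q_i$ add up to at most $(1-2\gamma)^{-1}\sum_k|z_k|\ell_k$.

**(c3) Reactive range at every bus.** Let $p_0$ be reducible and let every $q_i$ be free. For each line $k=\{i,j\}$, with $j$ the parent of $i$, assume that some $\kappa_k\in[0,x_k/r_k)$ satisfies

$$x_kP_{ij}-r_kQ_{ij}\le\kappa_k\,(v_i-z_k^TS_{ij})\quad\text{on }\Omega.\tag{12}$$

In this case no voltage bound has a margin.

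**(c4) Real and reactive range at every bus.** Let every $p_i$ and $q_i$ be reducible.

In this case voltage bounds, current upper bounds and injection upper bounds have no margin. The injection lower bounds become

$$s_i\succeq\underline s_i+\frac12\sum_{k\ni i}z_k\ell_k.\tag{13}$$

*Proof:* In Appendix B.

**Remark 3:** At a power flow with voltage phasors $V$, the quantities $v_i-z_k^TS_{ij}$ and $x_kP_{ij}-r_kQ_{ij}$ are the real and imaginary parts of $V_iV_j^*$. So (12) is a one-sided angle limit on a single line, and it may be included among the operating limits.

**Remark 4:** Case (c4) also gives a guarantee when some loads are fixed. Suppose that $g$ is nondecreasing and that the limits are boxes on $s$ and $v$ together with $\ell\preceq\overline\ell$. Lower each $\underline s_i$ by $\frac12\sum_{k\ni i}z_k\overline\ell_k$ before forming (13). Every feasible point of the original OPF is then feasible for RMOPF. Each optimal solution of RMOPF is thus a power flow that costs no more than the OPF optimum. It can violate only the injection lower bounds, by at most the amounts subtracted.

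### D. Case Studies

*The three-bus network.* In Section II-C take $\mathcal A=\{0,1\}$. The paths in (10) are single lines, so (c1) holds and RMOPF is exact. The modified limits are

$$s_1\succeq\underline s_1+z_{12}\ell_{12},\qquad v_1+|z_{01}|^2\ell_{01}\le1.1,\qquad v_2+|z_{01}|^2\ell_{01}+|z_{12}|^2\ell_{12}\le1.1 .$$

At every feasible power flow the margin on $q_1$ is below $0.0023$. MOPF is feasible: take $S_{10}=(0,1)^T$, with $v_1\approx v_2\approx1.017$. A margin of less than a quarter of a percent of the reactive range thus closes a relaxation gap of more than one half.

*A feeder with inverters at two leaves.* Take a trunk $0,1,\dots,100$ whose lines have $r=x=0.00028$. To each of the buses $1,\dots,100$, attach a leaf through a line with $r=0.00002$ and $x=0.0004$. Let $\underline v_i=0.9$ and $\sigma_k=1$. Let $\overline\ell_k$ be $2$ on the trunk and $0.5$ elsewhere. Suppose that the reactive upper bounds beyond each trunk line add up to at least 1.

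Condition C1 of [2] is (10) with $\mathcal A=\{0\}$, and here it uses $\overline S_i\succeq(0,1)^T$ on the trunk. It fails. Start from the last leaf with the scaled impedance $(0.05,1)^T$. Each $A_i$ lowers both entries by the same amount, which exceeds $2\cdot0.00028\cdot0.95/0.9>0.00059$ while they are positive. The first entry therefore becomes nonpositive within 100 steps.

Now let $p_0$, $q_0$ and the reactive injections at the leaves attached to buses 50 and 100 be free. All other injections are held and may have arbitrary costs. We have $\Lambda<0.1$ and $\omega_k<0.001$, so we may take $\gamma_P=0.101$ and $\gamma_Q=0.027$. The left side of (11) is $0.769$, and RMOPF is exact. The gain arises because, in (11), the ratio $x/r$ multiplies only the distance to a reactive device.

## IV. PROOF OF THE MAIN RESULT

We follow the primal method of [1], which improves any feasible point that violates (4). In [1] the improvement is built by a nonlinear recursion that depends on the point. Here it is a step along a fixed direction, which is what allows the limits to be adapted in advance.

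### A. The Primal Construction

**Lemma 2:** Assume Condition C. Let $w$ be feasible for RMOPF, with $G_m(w)>0$ for some line $m$. Then $w':=w+\epsilon d^m$ is feasible for RMOPF for all sufficiently small $\epsilon>0$.

*Proof:* The point $w'$ lies in $\mathcal W$. Since $G_m(w)>0$, we have $\ell_m>0$. Together with (7), this gives $\ell'\succeq0$ for small $\epsilon$.

The vector $\Delta\ell^m$ is minus column $m$ of $M$, so $B\,\Delta\ell^m=-(Hd^m)^+$. Hence

$$Hw'+B\ell'=Hw+B\ell+\epsilon\big(Hd^m-(Hd^m)^+\big)\preceq h,\tag{14}$$

which is (9) for $w'$.

The margins $B\ell$ and $B\ell'$ are nonnegative, so $w$ and $w'$ both lie in $\Omega$. In particular $v'\succ0$, and the midpoint of $w$ and $w'$ lies in $\Omega$. Since $G_k$ is quadratic, (8) gives

$$G_k(w')=G_k(w)+\epsilon\,\big\langle\tfrac12(w+w'),\,d^m\big\rangle_k\ge0\qquad(k\ne m).\tag{15}$$

Finally, $G_m(w')>0$ for small $\epsilon$ by continuity. ∎

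### B. The Proof of Theorem 1

Suppose that an optimal solution $w$ of RMOPF has $G_m(w)>0$, and take $w'$ from Lemma 2. Since $d^m\in\mathcal D$, we have $g(s')\le g(s)$. By (6), we have $f(L(w'))<f(L(w))$. This contradicts optimality, so $w$ satisfies (4). ∎

If $p_0$ is the only real injection that the directions change, then $\Delta p_0^m=L(d^m)$. The proof then also holds with $f(p_0)$ in place of $f(L(w))$, which covers the cost used in [2].

### C. Connection with Prior Work

Consider the setting of [1], [2]. There $v_0$ is fixed, $s_0$ is free and unbounded, and the other injections are held with $s_i\preceq\overline s_i$. Summing (1) and (2) over the subtree $\mathcal T_i$ rooted at $i$ shows that

$$\overline S_i=\Big(\sum_{n\in\mathcal T_i}\overline s_n\Big)^+$$

is a valid bound in (c1). With this choice and $\mathcal A=\{0\}$, (10) is condition C1 of [2]. The hypothesis of [1, Theorem 1] implies C1, by [2, Theorem 4(v)].

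The modified problems also agree. The directions for (c1) have $\Delta v^m\succeq0$, so the only modified limits are $v+\sum_m\tau_m\Delta v^m\preceq\overline v$. The left side is the voltage vector of $w+D\tau$. This point lies in $\mathcal W$, has currents $\ell-M\tau=0$, and has the same $v_0,s_1,\dots,s_N$ as $w$. Its voltage vector is therefore $v^{\rm lin}$, and RMOPF is SOCR-lin. Thus Theorem 1 contains [1, Theorem 1] and [2, Theorem 2]. With more adjustable injections, the modified problem is in general different from theirs.

Several ingredients come from earlier work:

- Stopping the path condition at controllable buses, as in (c1), is the idea of [12]. The margins make it an a priori condition that remains valid when these buses reach their bounds.
- The proof of (c2) sums a geometric series of loss corrections, as in [10], [11]. Those papers send the corrections to the substation. They also treat shunts, which we do not.
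- The threshold $x/r$ in (c3) is the one found in [8] for fixed voltage magnitudes.
- The direction in (c4) is that of [5], where injections have no lower bounds.
- One feasibility test per edge is used for tree-structured quadratic programs in [13], without modifying the constraints.
- Convex inner approximations around an operating point, as in Theorem 4 below, appear in [14], [15]. The latter linearizes the injection lower bounds of radial networks and is close in spirit to (13).

### D. Size of the Margins

The factor $1/2$ in (13) is the best possible, whatever convex relaxation is used.

**Theorem 3:** For each $\theta\in[0,1)$ there is a two-bus instance of (c4), with a convex cost, that has the following property. Every convex set containing $\{w\in\mathcal F_{\rm OPF}:Hw+\theta B\ell\preceq h\}$ contains a point that is cheaper than every feasible point of OPF.

*Proof:* In Appendix C.

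The margins can, however, be centered at a known operating point.

**Theorem 4:** Assume Condition C and let $w^\circ\in\mathcal F_{\rm OPF}$. Put $u_k(w):=\langle w^\circ,w\rangle_k$ and $M^\circ_{km}:=-u_k(d^m)$, and suppose that $M^\circ$ has a nonnegative inverse. Replace $B\ell$ in (9) by $(HD)^+(M^\circ)^{-1}u(w)$. Then

$$w^\circ\in\mathcal F_{\rm MOPF}\subseteq\mathcal F_{\rm OPF},$$

and RMOPF is exact.

In case (c2) with $\gamma<1/3$, the assumption on $M^\circ$ holds for every $w^\circ\in\mathcal F_{\rm OPF}$. In case (c4), it holds if the angle across each line at $w^\circ$ is less than $\pi/2$ in absolute value.

*Proof:* In Appendix D.

At power flows, the centered margins are of second order in $w-w^\circ$; see (18). In case (c2) with $\gamma<1/3$, which includes the feeder of Section III-D, the centered problems together cover the whole feasible set of OPF.

## V. CONCLUSION

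Tightening the operating limits by margins linear in the line losses makes the cone relaxation exact whenever Condition C holds. This condition can be tested in advance. It is implied by those of [1], [2], and adjustable injections allow it to hold where their relaxation is inexact. The condition is only sufficient, and the result concerns the tightened problem. Shunts and unbalanced phases are not covered.

## APPENDIX

### A. Proof of Lemma 1

Suppose that $M\xi\succeq0$ and that $J:=\{m:\xi_m<0\}$ is nonempty. Put $a_m:=\sum_{k\in J}\rho_kM_{km}$. For $m\in J$ we have $a_m\ge(\rho^TM)_m>0$, and for $m\notin J$ we have $a_m\le0$. Then

$$0\le\sum_{k\in J}\rho_k(M\xi)_k=\sum_ma_m\xi_m<0,$$

a contradiction. So $M\xi\succeq0$ implies $\xi\succeq0$. Applying this to $\pm\xi$ shows that $M$ has trivial kernel. Applying it to the columns of $M^{-1}$ shows that they are nonnegative. ∎

### B. Proof of Theorem 2

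In each construction, the unspecified entries of $\Delta S$ and $\Delta\ell$ are zero. The injections $\Delta s$ are determined by (1), and the voltages $\Delta v$ by (3) with $\Delta v_0=0$. Membership in $\mathcal W$ therefore requires only (2), which is immediate from the formulas.

**Case (c1).** Let $m=\{i_0,i_1\}$, where $i_1$ is the parent of $i_0$. Follow the path towards bus 0 until the first $t\ge1$ with $i_t\in\mathcal A$. Put $y_0:=0$, $y_1:=z_m$, and $y_{a+1}:=A_{i_a}y_a$ for $1\le a<t$. By (10), $y_1,\dots,y_t\succ0$.

On the line $(i,j)=(i_a,i_{a+1})$, for $0\le a<t$, set

$$\Delta S_{ij}=y_a,\qquad\Delta S_{ji}=-y_{a+1},\qquad\Delta\ell_{ij}=\begin{cases}-1,&a=0,\\ 2\overline S_i^Ty_a/\underline v_i,&a\ge1.\end{cases}$$

Then (7) holds. The only injection that changes is $s_{i_t}$, by $-y_t$. Hence $d^m\in\mathcal D$ and $L(d^m)=\Delta p_{i_t}<0$.

By (3), $\Delta v$ at a bus exceeds $\Delta v$ at its parent by $z_{ij}^T(y_a+y_{a+1})>0$ on the path, and by zero elsewhere. So $\Delta v\succeq0$.

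Let $w\in\Omega$. On a line $k\ne m$ of the path,

$$\langle w,d^m\rangle_k\ge\underline v_i\,\Delta\ell_k-2S_{ij}^Ty_a=2(\overline S_i-S_{ij})^Ty_a\ge0 .$$

Off the path, $\langle w,d^m\rangle_k=\ell_k\Delta v_i\ge0$. This proves (8).

The relations $\Delta v_0=0$, $\Delta v\succeq0$ and $\Delta s\preceq0$ show that the stated bounds have no margin. A lower bound on $s_i$ has margin $-\sum_m\tau_m\Delta s_i^m\succeq0$. By (1) and (2), the sum of these vectors over all buses is $\sum_kz_k(M\tau)_k=\sum_kz_k\ell_k$.

**Case (c2).** We first send the loss of line $m$ to the nearby devices, ignoring the effect on the other currents. Define $e^m\in\mathcal W$ as follows. Set $\Delta\ell_m=-1$. Along the given path $(i_0,\dots,i_t)$ from $m$ to $\mathcal A_P$, set

$$\Delta P_{i_1i_0}=-r_m,\qquad \Delta P_{i_ai_{a+1}}=-\Delta P_{i_{a+1}i_a}=r_m\quad(1\le a<t).$$

Define $\Delta Q$ in the same way, with $x_m$ and the path to $\mathcal A_Q$. Then $e^m$ lowers one free real injection by $r_m$ and one free reactive injection by $x_m$. It changes no other injection.

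Let

$$\phi_{km}:=r_m\,\mathbf 1[k\text{ lies on the first path}]+x_m\,\mathbf 1[k\text{ lies on the second path}].$$

At either end of line $k$ we have $|\Delta P|+|\Delta Q|\le\phi_{km}$. By (3), every voltage changes by at most $\nu_m:=2\sum_k|z_k|\phi_{km}$ in absolute value.

Fix one end of each line. For $w\in\Omega$, let $U$ be the diagonal matrix of the values of $v$ at these ends. Then

$$\langle w,e^m\rangle_k=(-U+R)_{km},\qquad |R_{km}|\le\overline\ell_k\nu_m+2\sigma_k\phi_{km}=:\underline v\,E_{km}.\tag{16}$$

The matrix $E\succeq0$ does not depend on $w$. With $\zeta_k:=|z_k|$,

$$(\zeta^TE)_m=\sum_k\omega_k\phi_{km}\le\gamma_Pr_m+\gamma_Qx_m\le\gamma\,\zeta_m.\tag{17}$$

By (11), $\gamma<1$. So $K:=E+E^2+\cdots$ converges, and $K=E+EK\succeq0$. Define

$$d^m:=e^m-\sum_nK_{nm}e^n .$$

Only free injections change, so $d^m\in\mathcal D$. We have $M=I-K$, which gives (7). For $k\ne m$, (16) gives

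$$\langle w,d^m\rangle_k=\big[(-U+R)(I-K)\big]_{km}\ge\underline v\,(K-E-EK)_{km}=0,$$

which is (8). By (17), $\zeta^TK\preceq(1-\gamma)^{-1}\zeta^TE$, and hence

$$L(d^m)=-r_m+(r^TK)_m\le-r_m+\frac{\gamma_Pr_m+\gamma_Qx_m}{1-\gamma}.$$

The right side is negative by (11). This proves (6).

It remains to bound the margins. The two margins on $q_i$ add up to $\sum_m|\Delta q_i^m|\,\tau_m$. Their sum over $i$ is at most $x^T\lambda\le\zeta^T\lambda$, where $\lambda:=(I+K)\tau\succeq0$. Since $\ell=(I-K)\tau$, we have $\lambda=\ell+2K\tau=\ell+2E\lambda$. By (17), $(1-2\gamma)\,\zeta^T\lambda\le\zeta^T\ell$, as claimed.

**Case (c3).** Put $z_k^\perp:=(x_k,-r_k)^T$. Below, $j$ is always the parent of $i$. On $m=\{i,j\}$ set

$$\Delta\ell_m=-1,\qquad\Delta S_{ij}=-\frac{z_m}2+\frac{r_m}{2x_m}z_m^\perp,\qquad\Delta S_{ji}=-\frac{z_m}2-\frac{r_m}{2x_m}z_m^\perp .$$

Then $\Delta P_{ij}=0$ and $\Delta P_{ji}=-r_m$, so the additional real power $r_m$ arrives at the parent.

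Treat the remaining lines $k=\{i,j\}$ on the path to bus 0 in order. If the additional real power $\pi>0$ arrives at $i$, put $t:=\pi/(x_k+\kappa_kr_k)$ and set

$$\Delta\ell_k=2\kappa_kt,\qquad\Delta S_{ij}=t(\kappa_kz_k+z_k^\perp),\qquad\Delta S_{ji}=t(\kappa_kz_k-z_k^\perp).$$

Then $\Delta p_i=0$, and $t(x_k-\kappa_kr_k)>0$ arrives at $j$. Thus $p_0$ is the only real injection that changes, and it decreases. This gives $d^m\in\mathcal D$ and (6), while (7) is clear.

Since $z_k^Tz_k^\perp=0$, we have $\Delta v=0$, so no voltage bound has a margin. On a line $k\ne m$ of the path, (12) gives

$$\langle w,d^m\rangle_k=2t\big[\kappa_k(v_i-z_k^TS_{ij})-(x_kP_{ij}-r_kQ_{ij})\big]\ge0 .$$

Off the path, $\langle w,d^m\rangle_k=0$. This proves (8).

**Case (c4).** For $m=\{i,j\}$, set $\Delta\ell_m=-1$ and $\Delta S_{ij}=\Delta S_{ji}=-z_m/2$. Then $\Delta v=0$, $\Delta s_i=\Delta s_j=-z_m/2$ and $L(d^m)=-r_m$. Moreover $\langle w,d^m\rangle_k=0$ for $k\ne m$. So Condition C holds with $M=I$, and the stated margins follow. ∎

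### C. Proof of Theorem 3

Take one line with $z=(r,x)^T$ and $|z|=1$, where $r>0$ is small. Let the limits be $v_0=v_1=1$ and $q_1\ge\underline q:=(1-\theta)x-r$. Let the cost be $L(w)+\max\{p_0,p_1\}$.

With $z^\perp=(x,-r)^T$, equations (2) and (3) give $S_{10}=\frac\ell2z+bz^\perp$ and $S_{01}=\frac\ell2z-bz^\perp$ for some $b\in\mathbb R$. Equation (4) becomes $(1-\ell/2)^2+b^2=1$. The power flows are therefore given by $\ell=2(1-\cos\varphi)$ and $b=\sin\varphi$. They have

$$q_1=x(1-\cos\varphi)-r\sin\varphi,\qquad\text{cost}=3r(1-\cos\varphi)+x|\sin\varphi| .$$

The two points $\varphi=\pm\pi/2$ satisfy $q_1\ge\underline q+\theta x\ell/2$. The convex set thus contains their midpoint, which has $\ell=2$, $b=0$ and cost $3r$.

A power flow of cost at most $3r$ has $x|\sin\varphi|\le3r\cos\varphi$. This implies $|\sin\varphi|\le3r/x$ and $\cos\varphi\ge0$, so that $1-\cos\varphi\le\sin^2\varphi$. Hence $q_1\le12r^2/x$, which is less than $\underline q$ when $r$ is small enough. So every feasible point of OPF costs more than $3r$. ∎

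### D. Proof of Theorem 4

If $w$ satisfies (5), then

$$v_i^\circ\ell_k+\ell_k^\circ v_i\ge2\sqrt{v_i^\circ\ell_k^\circ\,v_i\ell_k}\ge2|S_{ij}^\circ|\,|S_{ij}|,$$

so $u(w)\succeq0$. The margins are therefore nonnegative. It follows that every feasible point of RMOPF lies in $\Omega$, and that $\mathcal F_{\rm MOPF}\subseteq\mathcal F_{\rm OPF}$. For $v_i>0$, expanding the square gives

$$u_k(w)=\frac{v_i^\circ}{v_i}\,G_k(w)+v_iv_i^\circ\left|\frac{S_{ij}}{v_i}-\frac{S_{ij}^\circ}{v_i^\circ}\right|^2.\tag{18}$$

Hence $u(w^\circ)=0$ and $w^\circ\in\mathcal F_{\rm MOPF}$.

Let $w$ be feasible for RMOPF with $G_m(w)>0$, and put $w'=w+\epsilon d^m$. By (18), $u_m(w)>0$. By (8) at $w^\circ\in\Omega$, $u_k(d^m)\ge0$ for $k\ne m$. So $u(w')\succeq0$ for small $\epsilon$, and $\ell'\succeq0$ as in Lemma 2.

The margins change by $-\epsilon(Hd^m)^+$, so (14) holds with the centered margins. Thus $w'\in\Omega$, and (15) applies. As $G_m(w')>0$ for small $\epsilon$, the point $w'$ is feasible. Exactness follows as in Section IV-B.

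It remains to check the assumption on $M^\circ$ in the two stated cases. Its off-diagonal entries are nonpositive by (8). In case (c2), apply (16) at $w^\circ$ to obtain

$$U^{-1}M^\circ=(I-U^{-1}R)(I-K)\succeq I-K-E(I+K)=I-2K .$$

By (17),

$$\zeta^T(I-2K)\succeq\Big(1-\frac{2\gamma}{1-\gamma}\Big)\zeta^T,$$

which is positive when $\gamma<1/3$. Lemma 1 then applies with $\rho=U^{-1}\zeta$.

In case (c4), $M^\circ$ is diagonal with entries $v_i^\circ-z_k^TS_{ij}^\circ$. By Remark 3, these are positive when the angles are less than $\pi/2$ in absolute value. ∎
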